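\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{oq}[thm]{Open question}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[]{Van Lambalgen's Theorem for Qubits and von Neumann Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Split a state, that is, an infinite sequence of qubits, into its odd part $A$ and its even part $B$. We define randomness of $A$ relative to $B$ by tests which act on the qubits of $B$. We show: (1) The state is quantum Martin-L\"of random (q-MLR) iff $B$ is q-MLR and $A$ is random relative to $B$. The parts may be entangled and the state need not be computable. (2) There is a pure state $\rho$, with complex conjugate $\bar\rho$, such that $\rho\otimes\bar\rho$ is q-MLR and $\rho\otimes\rho$ is not. So the oracle in (1) cannot be replaced by its classical descriptions or its measurement statistics. (3) If $\rho\otimes\rho$ is quantum Schnorr random, then the von Neumann entropy $H(\rho_n)$ of the first $n$ qubits tends to infinity along a set of density one. No rate can be added: for each unbounded nondecreasing $g\geq0$, some pure state with $H(\rho_n)\leq g(n)$ has all its finite tensor powers q-MLR. (4) A state is strong quantum random iff its product with every q-MLR state is q-MLR. We also show that the sequence $(H(\rho_n))_n$ does not determine whether a computable state is random.
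\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper is about independence between infinite sequences of qubits. Our main result is van Lambalgen's theorem for arbitrary, possibly entangled, states. The oracle in this theorem is a quantum system, and classical information about that system cannot take its place. In contrast with a bit sequence, a pure state can be random relative to a copy of itself. We show that this forces its initial segment von Neumann entropy to be unbounded, and that it forces no particular rate of growth.

\subsection{Independence in classical and quantum algorithmic randomness}
Van Lambalgen's theorem \cite{vL} says that the interleaving of two bit sequences $x$ and $y$ is Martin-L\"of random iff $y$ is Martin-L\"of random and $x$ is Martin-L\"of random relative to $y$. Much of the theory of relative randomness rests on it \cite{DH,Nies}. It is sensitive to the setting. For Schnorr randomness it needs a uniform kind of relativization \cite{MR}, and for measures which are not products it needs further hypotheses \cite{BST}.

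Nies and Scholz \cite{NS} extended Martin-L\"of randomness to states. Bhojraj \cite{Bh1} characterized their notion by Solovay tests and introduced quantum Schnorr randomness. Nies and Stephan \cite{NSt} studied the diagonal states, which are the measures on Cantor space. As far as we know, randomness of states has so far been relativized only to classical oracles. With these one cannot even state van Lambalgen's theorem for an entangled state, since such a state is not determined by its two halves.

\subsection{The von Neumann entropy}
Our starting point is Bhojraj's paper \cite{Bh2} on the entropies $H(\rho_n)$ of the initial segments of a state $\rho$. He proves that a computable quantum Schnorr random state satisfies $H(\rho_n)/n\to1$. He also introduces strong quantum randomness, which puts no effectivity condition on tests. It holds for computable quantum Schnorr random states, and for all states whose deficiency $n-H(\rho_n)$ is bounded.

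Computability enters these results because the test has to know the eigenvectors of $\rho_n$. Without it randomness implies nothing about entropy, since a random bit sequence has $H(\rho_n)=0$.

\subsection{Motivation}
Two observations about \cite{Bh2} lead to the present work. The first is that the entropy deficiency obeys a chain rule. If $A_n$ and $B_n$ are the first $n$ qubits of the two halves of a state, then
\[2n-H(A_nB_n)=\big(n-H(B_n)\big)+\big(n-H(A_n\mid B_n)\big).\]
The last bracket is the relative entropy between the given state and the one obtained from it by replacing $A$ with fresh, maximally mixed qubits. This suggests calling $A$ random relative to $B$ if no effective test rejects the hypothesis that $A$ was so replaced. Van Lambalgen's theorem is then the qualitative counterpart of the chain rule. It does not follow from the chain rule, because entropies do not determine randomness even for computable states (Section \ref{seq}).

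The classical proof does not carry over either. It enumerates a test separately for each value of the oracle, and stops when the measure becomes too large. A quantum oracle has no value, and the operators which describe the measure at different times do not commute. We replace the stopping rule by two greedy constructions, each controlled by a potential function.

The second observation is that a tester who does not know the eigenvectors of $\rho_n$ may still own a second copy of $\rho$. One can then ask how much entropy is forced by randomness relative to that copy. For this question no computability assumption is needed.

\subsection{Overview and results}
Section \ref{prelim} fixes the definitions. Throughout, unrelativized randomness is with respect to the tracial state.
\begin{itemize}
\item Section \ref{main} proves van Lambalgen's theorem for all states. It holds whether tests must be valid for every oracle or only for the actual one.
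\item Section \ref{lemmas} contains the two constructions used in that proof.
\item Section \ref{classical} recovers the classical theorem and characterizes strong quantum randomness by products. It also shows that a q-MLR output of a total computable channel is random relative to every classical oracle for which the input is random.
\item Section \ref{conj} shows that van Lambalgen's theorem fails for every relativization which sees the oracle only through its descriptions and its measurement statistics.
\item Section \ref{self} shows that, for nondecreasing $g\geq0$, there is a state with $H(\rho_n)\leq g(n)$ and $\rho\otimes\rho$ random iff $g$ is unbounded. The state can be taken pure.
\item Section \ref{seq} gives elementary examples which answer the two open questions of \cite{Bh2} in the negative. We read the first as asking for a condition on the sequence $(H(\rho_n))_n$.
\end{itemize}

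\section{Preliminaries}
\label{prelim}

\subsection{Quantum information}
A \emph{local} operator acts on finitely many qubits. We identify $a$ with $a\otimes I$, and a scalar $r$ with $rI$. A \emph{state} is a sequence $\rho=(\rho_n)_n$ of density matrices on $n$ qubits which is consistent under partial traces. It defines the functional $\rho(a)=\tr(\rho_na)$ on local operators. The \emph{tracial state} $\tau$ is the normalized trace. We write $H(\rho_n)=-\tr(\rho_n\log_2\rho_n)$.

A state is \emph{pure} if it is not a proper mixture of two different states. An infinite tensor product of unit vectors on finite blocks of qubits is pure. A bit sequence $y$ gives such a state, written $|y\rangle$.

Let $A$ be the odd qubits and $B$ the even qubits. A state $\gamma$ restricts to states $\gamma^A$ and $\gamma^B$. The product $\rho\otimes\sigma$ has $\rho$ on $A$ and $\sigma$ on $B$. The power $\rho^{\otimes k}$ is defined by interleaving $k$ copies. Let $\tau_A$ be the normalized partial trace over $A$, so that $\tau_A(a\otimes b)=\tau(a)b$. It is positive and preserves $\tau$. If $R$ acts only on $B$, then $\tau_A(RYR)=R\tau_A(Y)R$.

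An \emph{effect} is a local operator $Y$ with $0\leq Y\leq I$. For Hermitian $Z$, let $Z_+$ be its positive part and let $[Z>r]$ be its spectral projection for the eigenvalues above $r$. We use three elementary inequalities:
\begin{align}
Y&\leq 2qYq+2(I-q) &&\text{for an effect $Y$ and a projection $q$},\label{cut}\\
b^{-1}-a^{-1}&\geq a^{-1}(a-b)a^{-1} &&\text{for positive invertible $a,b$},\label{tangent}\\
b^{-1}-(b+D)^{-1}&\geq\tfrac12\, b^{-1}Db^{-1} &&\text{for $b\geq I$ and an effect $D$}.\label{chord}
\end{align}
The first is the triangle inequality for $\|Y^{1/2}\xi\|$. In the second, the difference of the two sides is $(b^{-1}-a^{-1})b(b^{-1}-a^{-1})$. For the third, apply $1-(1+s)^{-1}\geq s/2$, valid on $[0,1]$, to $b^{-1/2}Db^{-1/2}$.

\subsection{Quantum algorithmic randomness}
A local operator is \emph{special} if its entries are algebraic. Sums, products, inverses and partial traces of special operators can be computed exactly. So can $[Z>r]$, for special Hermitian $Z$ and rational $r$.

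\begin{defn}
An \emph{enumerable effect} is a computable sequence $Y=(Y_n)_n$ of special effects with $Y_n\leq Y_{n+1}$. We put $\rho(Y)=\lim_n\rho(Y_n)$. If all $Y_n$ are projections, $Y$ is a \emph{q-$\Sigma^0_1$ set} \cite{NS}.
\end{defn}

One may read $\rho(Y_n)$ as the probability that a measuring device has raised an alarm by time $n$. By delaying the sequence we may assume that $Y_0=0$ and that $Y_n$ is at \emph{level} $n$. This means that it acts on the first $n$ qubits, or on the first $n$ qubits of each part when there are two parts.

\begin{defn}
A \emph{q-ML test} is a uniformly computable sequence $(P^m)_m$ of q-$\Sigma^0_1$ sets with $\tau(P^m)\leq2^{-m}$. A state $\rho$ is \emph{q-MLR} if $\inf_m\rho(P^m)=0$ for all such tests \cite{NS}.

A \emph{q-S test} is a computable sequence $(G^m)_m$ of special projections for which $\sum_m\tau(G^m)$ is a computable real. A state is \emph{quantum Schnorr random} if $\rho(G^m)\to0$ for all such tests \cite{Bh1}.

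A state is \emph{strong quantum random} if $\inf_m\rho(G^m)=0$ for every sequence of special projections with $\tau(G^m)\to0$, computable or not \cite{Bh2}.
\end{defn}

Allowing the tests to use a bit sequence $z$ as an oracle defines $z$-q-MLR. Every q-MLR state is quantum Schnorr random \cite{Bh1}. The state $|y\rangle$ is q-MLR iff $y$ is Martin-L\"of random \cite[Theorem 3.9]{NS}.

\begin{remark}
\label{average}
There is a q-ML test $(U^m)_m$ such that $\rho$ is q-MLR iff $\inf_m\rho(U^m)=0$ \cite[Proposition 3.4]{NS}. Suppose a state $\gamma$ is drawn at random and $\E\,\gamma(U^m)\to0$. Then $\gamma$ is almost surely q-MLR, by Fatou's lemma.

Suppose next that $\theta$ is a countable mixture of states, each bounded by a multiple of $\tau$. By dominated convergence, $\theta$ is strong quantum random and $\theta(U^m)\to0$.
\end{remark}

Effects give no more power than projections to an ordinary test. A closely related fact is proved in \cite{Bh1}. We use the construction of Cuculescu \cite{Cu}.

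\begin{lem}
\label{effects}
Let $(Y^m)_m$ be uniformly enumerable effects with $\tau(Y^m)\leq C2^{-m}$. If $\rho$ is q-MLR then $\rho(Y^m)\to0$. The same holds relative to any bit sequence.
\end{lem}

\begin{proof}
Suppose that $\eta>0$ is rational and $\rho(Y^m)>4\eta$ for infinitely many $m$. Fix $m$ and put
\[q_0=I,\qquad q_n=q_{n-1}-[q_{n-1}Y^m_nq_{n-1}>\eta].\]
These projections decrease, and $q_nY^m_nq_n\leq\eta$. For $n\leq N$ we have
\[\eta\,\tau(q_{n-1}-q_n)\leq\tau\big((q_{n-1}-q_n)Y^m_N\big).\]
Summing over $n$ shows that the q-$\Sigma^0_1$ set $P^m=(I-q_n)_n$ has $\tau(P^m)\leq C2^{-m}/\eta$. By \eqref{cut}, $\rho(P^m)>\eta$ for infinitely many $m$. For a large constant $m_0$, the joins $\bigvee_{m+m_0<j\leq n}P^j_n$ form a q-ML test which $\rho$ fails.
\end{proof}

\section{Van Lambalgen's theorem for states}
\label{main}

A test with a quantum oracle acts jointly on $A$ and $B$. Its size is the probability of an alarm when $A$ is replaced by the tracial state.

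\begin{defn}
\label{rel}
Let $(T^m)_m$ be uniformly enumerable effects on $A$ and $B$. They form a \emph{test relative to} a state $\sigma$ if $(\tau\otimes\sigma)(T^m)\leq2^{-m}$ for all $m$. They form a \emph{uniform test} if they are a test relative to every $\sigma$, that is, if
\[\tau_A(T^m_n)\leq2^{-m}I\quad\text{for all $m$ and $n$}.\]
A state $\gamma$ \emph{passes} the test if $\inf_m\gamma(T^m)=0$. We say that $A$ is \emph{random relative to} $B$ in $\gamma$ if $\gamma$ passes every test relative to $\gamma^B$. When $\gamma=\rho\otimes\sigma$ we say that $\rho$ is random relative to $\sigma$.
\end{defn}

A test relative to $\sigma$ is given no description of $\sigma$. In this respect it resembles the Hippocratic tests of \cite{KH}.

\begin{thm}
\label{vl}
The following are equivalent for every state $\gamma$.
\begin{enumerate}
\item $\gamma$ is q-MLR.
\item $\gamma^B$ is q-MLR and $A$ is random relative to $B$ in $\gamma$.
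\item $\gamma^B$ is q-MLR and $\gamma$ passes every uniform test.
\end{enumerate}
\end{thm}

\emph{Proof sketch:} Consider one projection $P$ with $\tau(P)\leq\eps^2$, and put $q=I-[\tau_A(P)>\eps]$. Then
\begin{equation}
\label{oneshot}
P\leq2qPq+2(I-q),\qquad\tau_A(qPq)\leq\eps,\qquad\tau(I-q)\leq\eps.
\end{equation}
So a state caught by $P$ is caught either by a member of a uniform test or by a small projection on $B$. For a q-$\Sigma^0_1$ set $(P_n)_n$ this is not enough, since neither $q_nP_nq_n$ nor $I-q_n$ need increase with $n$. The following lemma gives an increasing substitute.

\begin{lem}
\label{split}
From an enumerable effect $Y$ and rationals $\eps,\eta\in(0,1)$ one can compute enumerable effects $T$ and $Q$, with $Q$ acting only on $B$, such that for all $n$,
\[Y_n\leq3(T_n+Q_n+\eta),\qquad\tau_A(T_n)\leq\eps,\qquad\tau(Q)\leq\frac{2\tau(Y)}{\eps\eta}.\]
\end{lem}

In the other direction, a test relative to $\gamma^B$ may have large trace. The second lemma covers just that part of it which appears while the test is still small for the oracle.

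\begin{lem}
\label{cover}
From an enumerable effect $Y$ and rationals $\eps,\eta\in(0,1)$ one can compute an enumerable effect $T$ such that for all $n$,
\[Y_n\leq2T_n+\eps^{-2}\tau_A(Y_n)+\eta,\qquad\tau(T)\leq16\eps/\eta.\]
\end{lem}

Both lemmas are proved in Section \ref{lemmas}. It is essential that their bounds do not depend on $n$.

\begin{proof}[Proof details for Theorem \ref{vl}]
$(1)\Rightarrow(2)$. A q-ML test on $B$ is also a q-ML test on all the qubits, so $\gamma^B$ is q-MLR. Suppose that $(Y^m)_m$ is a test relative to $\gamma^B$, and that $\gamma(Y^m)>\delta$ for all $m$ and a rational $\delta>0$. Apply Lemma \ref{cover} to $Y^{3m}$ with $\eps=2^{-m}$ and $\eta=\delta/2$. Call the result $T^m$. Since
\[\gamma\big(\tau_A(Y^{3m}_n)\big)=(\tau\otimes\gamma^B)(Y^{3m}_n)\leq2^{-3m},\]
we get $2\gamma(T^m)\geq\delta/2-2^{-m}$. But $\tau(T^m)\leq32\cdot2^{-m}/\delta$. This contradicts Lemma \ref{effects}.

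$(2)\Rightarrow(3)$. A uniform test is a test relative to $\gamma^B$.

$(3)\Rightarrow(1)$. Suppose that $(P^m)_m$ is a q-ML test, and that $\gamma(P^m)>\delta$ for all $m$ and a rational $\delta>0$. Apply Lemma \ref{split} to $P^{2m}$ with $\eps=2^{-m}$ and $\eta=\delta/6$. We obtain a uniform test $(T^m)_m$ and enumerable effects $Q^m$ on $B$ with
\[\gamma(T^m)+\gamma^B(Q^m)\geq\delta/6,\qquad\tau(Q^m)\leq12\cdot2^{-m}/\delta.\]
Lemma \ref{effects} gives $\gamma^B(Q^m)\to0$. So $\gamma(T^m)>\delta/7$ for all large $m$, and $\gamma$ fails a tail of $(T^m)_m$.
\end{proof}

Exchanging $A$ and $B$ preserves q-MLR, so independence is symmetric.

\begin{cor}
If $\gamma^A$ and $\gamma^B$ are q-MLR, then $A$ is random relative to $B$ in $\gamma$ iff $B$ is random relative to $A$ in $\gamma$.
\end{cor}

Independence is compatible with maximal entanglement. Put each pair of qubits in one of the four Bell states, chosen by two successive bits of a Martin-L\"of random sequence $y$. The result differs from $|y\rangle$ by a fixed special unitary on each pair, so it is q-MLR. Thus $A$ is random relative to $B$, although $H(A_n\mid B_n)=-n$.

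\begin{remark}
The Schnorr version, analogous to \cite{MR}, needs only \eqref{oneshot}. It says that $\gamma$ is quantum Schnorr random iff $\gamma^B$ is, and $\gamma(T^m)\to0$ for every computable sequence of special effects with $\tau_A(T^m)\leq2^{-m}$. For one direction, note that $([T^m>\delta])_m$ is a q-S test for rational $\delta>0$. For the other, drop finitely many members of a q-S test and join the rest in finite blocks, so that $\tau(P^m)\leq4^{-m}$. Then apply \eqref{oneshot} to each $P^m$.
\end{remark}

\section{Two constructions of enumerable effects}
\label{lemmas}

Both constructions run in stages. At stage $n$ they find the directions in which the required inequality fails, and add a little weight there. A potential function bounds the total weight added. Potentials built from resolvents are familiar from the barrier method of \cite{BSS}.

\subsection{Covering through a filter}
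We give the first construction in a form that can be reused in Section \ref{classical}. Its data are an enumerable effect $Y$, rationals $t,\eta\in(0,1]$, and a computable rule. Before each step of stage $n$, the rule supplies a special effect $R$ at level $n$, called the \emph{filter}. The filter may depend on the construction so far.

\emph{Construction:} Begin with $X=0$. A step of stage $n$ computes
\[S=(I+X)^{-1},\qquad\Pi=[RSY_nSR>\eta].\]
If $\Pi\neq0$, replace $X$ by $X+tR\Pi R$ and take another step. If $\Pi=0$, the stage ends. Let $X_n$ and $R_n$ be the values at that moment, and put $T_n=I-(I+X_n)^{-1}$.

\begin{lem}
\label{filter}
Every stage ends, and $T$ is an enumerable effect with $T_n\leq X_n$. Moreover
\[\sum_{\text{all steps}}t\,\tau(\Pi)\leq\frac{2\tau(Y)}{\eta},\qquad Y_n\leq3\big(T_n+(I-R_n)+\eta\big).\]
\end{lem}

\begin{proof}
Consider a step of stage $n$ which changes $S$ to $S'$. By \eqref{chord}, $S-S'\geq\frac t2SR\Pi RS$. So for any $N\geq n$,
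\[\tau\big(Y_N(S-S')\big)\geq\tau\big(Y_n(S-S')\big)\geq\frac t2\,\tau(RSY_nSR\,\Pi)\geq\frac{t\eta}2\,\tau(\Pi).\]
The differences $S-S'$ telescope to an operator which is at most $I$. Hence the sum of $t\,\tau(\Pi)$ over the steps of the stages up to $N$ is at most $2\tau(Y_N)/\eta$. A nonzero projection at level $n$ has $\tau(\Pi)\geq4^{-n}$, so each stage is finite.

The operators $X_n$ increase, and inversion reverses order. So the effects $T_n$ increase. Also $T_n=X_n(I+X_n)^{-1}\leq X_n$.

At the end of stage $n$ we have $\|Y_n^{1/2}SR_n\|\leq\sqrt\eta$. Since $I=SR_n+S(I-R_n)+T_n$, every vector $\xi$ satisfies
\[\|Y_n^{1/2}\xi\|\leq\sqrt\eta\,\|\xi\|+\|(I-R_n)\xi\|+\|T_n\xi\|.\]
Square this, and use that the square of an effect is at most the effect.
\end{proof}

\begin{proof}[Proof of Lemma \ref{split}]
Take $t=\eps$, and let the filter be the unspent part of the budget on $B$:
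\[R=I-\tau_A(X)/\eps.\]
We must check that $R$ remains an effect. At the start $R=I$. Since $R$ acts only on $B$, a step changes it to $R-R\tau_A(\Pi)R$. If $R$ is an effect, this lies between $R-R^2\geq0$ and $R$.

So $Q_n=I-R_n=\tau_A(X_n)/\eps$ defines an enumerable effect on $B$. Lemma \ref{filter} gives the bound on $Y_n$. It also gives $\tau_A(T_n)\leq\tau_A(X_n)=\eps Q_n\leq\eps$. Finally,
\[\eps\,\tau(Q_n)=\tau(X_n)\leq\sum t\,\tau(\Pi)\leq2\tau(Y)/\eta.\qedhere\]
\end{proof}

\subsection{Covering while the oracle finds the test small}
Here $\tau(Y)$ is not small, and we need a different potential. For Hermitian $Z$ let $V(Z)=\tau(Z_+^2)$. We have
\[V(Z)=\max_{W\geq0}\big(2\tau(WZ)-\tau(W^2)\big)=\min_{W\geq0}\tau\big((Z+W)^2\big),\]
with the extrema at $W=Z_+$ and $W=Z_+-Z$ respectively. Using these same choices for $Z+D$, where $D$ is Hermitian, gives
\begin{equation}
\label{smooth}
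2\tau(Z_+D)\leq V(Z+D)-V(Z)\leq2\tau(Z_+D)+\tau(D^2).
\end{equation}

\begin{proof}[Proof of Lemma \ref{cover}]
Put $E_n=\tau_A(Y_n)$ and $t=\eta/8$.

\emph{Construction:} Begin with $T=0$. A step of stage $n$ computes
\[Z=Y_n-\eps^{-2}E_n-2T,\qquad\Pi=[Z>\eta],\qquad K=(I-T)\Pi(I-T).\]
If $\Pi\neq0$, replace $T$ by $T+tK$ and take another step. Otherwise end the stage and let $T_n=T$.

\emph{Verification:} The operator $T$ increases, and it remains an effect because $K\leq(I-T)^2$. When a stage ends we have $Z\leq\eta$, which is the required inequality. It remains to prove termination and to bound $\tau(T)$. We follow the potential $V(Z)$, which starts at $0$ and is never negative.

\emph{Each step lowers the potential.} From $\Pi Z\Pi\geq0$ and $Y_n\leq I$ we get $\Pi(I-T)\Pi\geq\Pi/2$. Since $Z_+\geq\eta\Pi$,
\[\tau(Z_+K)\geq\eta\,\tau\big((\Pi(I-T)\Pi)^2\big)\geq\frac\eta4\,\tau(\Pi).\]
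Also $\tau(K^2)\leq\tau(K)\leq\tau(\Pi)$. By \eqref{smooth} with $D=-2tK$, the potential falls by at least
\[(t\eta-4t^2)\,\tau(\Pi)=\tfrac12t\eta\,\tau(\Pi).\]
As before, it follows that each stage is finite. The step raises $\tau(T)$ by at most $t\,\tau(\Pi)$. So $\tau(T)$ is at most $2/\eta$ times the total rise of the potential between stages.

\emph{The total rise is at most $8\eps$.} Let $Z$ be the value at the start of stage $n$, and let $G=[Z>0]$. The value at the end of the previous stage is at least $Z-(Y_n-Y_{n-1})$. Also $Z_+\leq G$, because $Z\leq I$. By the left half of \eqref{smooth}, the rise is at most
\begin{equation}
\label{rise}
2\tau\big(G(Y_n-Y_{n-1})\big).
\end{equation}
From $GZG\geq0$ we get $GE_nG\leq\eps^2$. Let $L_n=(I+E_n/\eps)^{-1}$. Then $(I-L_n)^2\leq E_n/\eps$, so $\|G(I-L_n)\|^2\leq\eps$. Thus $\|G\xi\|\leq\|L_n\xi\|+\sqrt\eps\,\|\xi\|$ for all $\xi$, and hence $G\leq2L_n^2+2\eps$.

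Since $L_n$ acts only on $B$, inequality \eqref{tangent} gives
\[\tau\big(L_n^2(Y_n-Y_{n-1})\big)=\tau\big(L_n(E_n-E_{n-1})L_n\big)\leq\eps\,\tau(L_{n-1}-L_n).\]
So \eqref{rise} is at most $4\eps\,\tau(L_{n-1}-L_n)+4\eps\,\tau(Y_n-Y_{n-1})$. Both terms telescope, and the sum over $n$ is at most $8\eps$. Therefore $\tau(T)\leq16\eps/\eta$.
\end{proof}

\section{Classical oracles and strong quantum randomness}
\label{classical}

We first check that Definition \ref{rel} extends the usual relativization.

\begin{lem}
\label{bits}
Let $y$ be a bit sequence. A state $\rho$ is random relative to $|y\rangle$ iff $\rho$ is $y$-q-MLR.
\end{lem}

\begin{proof}
Let $(T^m)_m$ be a test relative to $|y\rangle$. Evaluating the $B$ factor of $T^m_n$ in the state $|y\rangle$ gives $y$-enumerable effects $Y^m$ on $A$. They satisfy $\tau(Y^m)\leq2^{-m}$ and $\rho(Y^m)=(\rho\otimes|y\rangle)(T^m)$. If $\rho$ is $y$-q-MLR, this tends to $0$ by Lemma \ref{effects}.

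Conversely, let an oracle machine compute a $y$-q-ML test $(P^m)_m$. For a string $w$ of length $n$, run it for $n$ steps with oracle $w$ to list the terms of $P^m$. Keep the longest initial part of the list which consists of increasing projections at level at most $n$, each with $\tau$-value at most $2^{-m}$. Let $P^{m,w}$ be its last term, or $0$ if it is empty. Then
\[T^m_n=\sum_{|w|=n}P^{m,w}\otimes|w\rangle\langle w|\]
is a uniform test, and $(\rho\otimes|y\rangle)(T^m)=\rho(P^m)$.
\end{proof}

The classical theorem is thus the case $\gamma=|x\rangle\otimes|y\rangle$ of Theorem \ref{vl}. We can also describe strong quantum randomness using effective tests alone.

\begin{thm}
\label{mult}
A state $\rho$ is strong quantum random iff $\rho\otimes\sigma$ is q-MLR for every q-MLR state $\sigma$.
\end{thm}

\begin{proof}
Suppose that $\sigma$ is q-MLR and $\rho\otimes\sigma$ is not. By Theorem \ref{vl} there are a uniform test, a $\delta>0$ and numbers $n_m$ with $(\rho\otimes\sigma)(T^m_{n_m})>2\delta$. Evaluating the $B$ factor in $\sigma$ gives effects $Y^m$ with $\tau(Y^m)\leq2^{-m}$ and $\rho(Y^m)>2\delta$. The projections $G^m=[Y^m>\delta]$ satisfy $\tau(G^m)\leq2^{-m}/\delta$ and $\rho(G^m)>\delta$. Nearby special projections of the same rank show that $\rho$ is not strong quantum random.

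Conversely, suppose that $\rho$ is not strong quantum random. Choose special projections with $\tau(G^m)\leq2^{-m}$ and $\inf_m\rho(G^m)>0$. By the Ku\v cera--G\'acs theorem, every sequence is computable from a Martin-L\"of random one \cite{DH}. Let $y$ be Martin-L\"of random and compute $(G^m)_m$. Then $|y\rangle$ is q-MLR, while $\rho\otimes|y\rangle$ is not, by Lemma \ref{bits} and Theorem \ref{vl}.
\end{proof}

Miller and Yu \cite{MY} proved that a Martin-L\"of random sequence computed from a $z$-random one is $z$-random. Lemma \ref{filter} gives the quantum analogue for total reductions. A \emph{total computable channel} is a unital completely positive map $\Lambda$ on local operators which sends special operators to special operators computably. Its output on $\rho$ is the state $\rho\circ\Lambda$.

\begin{thm}
\label{down}
Let $\Lambda$ be a total computable channel and $z$ a bit sequence. If $\rho$ is $z$-q-MLR and $\sigma=\rho\circ\Lambda$ is q-MLR, then $\sigma$ is $z$-q-MLR.
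\end{thm}

\begin{proof}
Let $\psi=\tau\circ\Lambda$ and $h_n=2^n\psi_n$, so that $\psi(a)=\tau(h_na)$ at level $n$. For an integer $C\geq1$ define $q_0=I$ and $q_n=q_{n-1}-[q_{n-1}h_nq_{n-1}>C]$. Then $q_nh_nq_n\leq C$ and $C\tau(q_{n-1}-q_n)\leq\psi(q_{n-1}-q_n)$. Hence $\tau(I-q_n)\leq1/C$. As $C$ runs over the powers of two, the sets $(I-q_n)_n$ form a q-ML test.

Suppose that $\sigma(P^m)>9\eta$ for all $m$, where $(P^m)_m$ is a $z$-q-ML test and $\eta>0$ is rational. Since $\sigma$ is q-MLR, we can fix $C$ with $\sigma(I-q_n)\leq\eta$ for all $n$. Apply Lemma \ref{filter}, relative to $z$, to $P^m$ with $t=1$ and the filter $R=q_n$ at stage $n$. The resulting $T^m$ satisfies $\sigma(T^m)\geq\eta$ and
\[\psi(T^m)\leq\sum_{\text{all steps}}\tau(q_nh_nq_n\,\Pi)\leq2C\cdot2^{-m}/\eta.\]
Now $\tau(\Lambda(T^m))=\psi(T^m)$ and $\rho(\Lambda(T^m))=\sigma(T^m)$. This contradicts Lemma \ref{effects} relative to $z$.
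\end{proof}

Let $\sigma$ be computable, meaning that $(\sigma_n)_n$ is a computable sequence of special matrices. Take $\L(a):=\sigma(a)I$ as the channel and $\rho=\tau$. We find that a computable q-MLR state is random relative to every bit sequence, and so is strong quantum random. Thus Theorem \ref{down} contains the Martin-L\"of case of the result in \cite[Section 8]{Bh2}.

\section{The oracle has to be quantum}
\label{conj}

For product states one might hope to do without Definition \ref{rel}. There are two natural ways to turn a state $\sigma$ into a classical oracle. A \emph{description} of $\sigma$ is a bit sequence which computes the entries of the $\sigma_n$ to any precision. An \emph{outcome measure} of $\sigma$ is the measure on Cantor space obtained by applying a total computable channel and then measuring in the standard basis.

The entrywise complex conjugate $\bar\sigma$ is a state with the same descriptions as $\sigma$. It also has the same set of outcome measures, since the channel can be conjugated too. Yet the two can differ as quantum oracles. The example is in the spirit of the distinction between parallel and antiparallel spins found by Gisin and Popescu \cite{GP}.

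We use the following standard fact \cite{Ha}. If $\psi$ is a uniformly random unit vector in $\C^d$, then $\E\,|\psi\rangle\langle\psi|^{\otimes k}$ is the normalized projection onto the symmetric subspace. That subspace has dimension $\binom{d+k-1}{k}$.

\begin{thm}
\label{bar}
There is a pure state $\rho$ such that $\rho\otimes\bar\rho$ is q-MLR and $\rho\otimes\rho$ is not quantum Schnorr random.
\end{thm}

\begin{proof}
Divide the qubits into consecutive blocks of lengths $1,2,3,\dots$. Let $\rho$ be the product of independent, uniformly random unit vectors $\psi_j$ on these blocks.

Let $G^m$ project onto the vectors which are symmetric under exchange of the two copies of block $j$, for each $j\leq m$. Then $\tau(G^m)\leq(3/4)^m$ and $(\rho\otimes\rho)(G^m)=1$. So $\rho\otimes\rho$ always fails a q-S test.

Let $d=2^j$, and let $F$ be the swap on $\C^d\otimes\C^d$. The average of $|\psi_j\rangle\langle\psi_j|^{\otimes2}$ is $(I+F)/(d(d+1))$. Transposing the second factor gives
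\[\E\;|\psi_j\rangle\langle\psi_j|\otimes|\bar\psi_j\rangle\langle\bar\psi_j|=\frac d{d+1}\cdot\frac I{d^2}+\frac1{d+1}\,\Omega,\]
where $\Omega$ is the projection onto the standard maximally entangled vector. The average of $\rho\otimes\bar\rho$ is the product of these mixtures. Since $\sum_j(2^j+1)^{-1}<\infty$, the Borel--Cantelli lemma shows that it is a countable mixture of states with only finitely many factors $\Omega$. Each of these is bounded by a multiple of $\tau$. By Remark \ref{average}, $\rho\otimes\bar\rho$ is almost surely q-MLR.
\end{proof}

\begin{cor}
Let $\mathcal R(\rho,\sigma)$ be any relation which depends on $\sigma$ only through its set of descriptions and its set of outcome measures. Then the equivalence
\[\rho\otimes\sigma\text{ is q-MLR}\iff\sigma\text{ is q-MLR and }\mathcal R(\rho,\sigma)\]
fails for some pair of pure states.
\end{cor}

\begin{proof}
Take $\rho$ from Theorem \ref{bar}. Both $\rho$ and $\bar\rho$ are q-MLR. So the right side has the same truth value for $\sigma=\rho$ and $\sigma=\bar\rho$, and the left side does not.
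\end{proof}

\section{Self-independence and initial segment entropy}
\label{self}

By Theorem \ref{vl}, a q-MLR state $\rho$ is random relative to a copy of itself iff $\rho\otimes\rho$ is q-MLR. This never holds for a bit sequence. It always holds for a strong quantum random state, by Theorem \ref{mult}. We now determine which nondecreasing bounds on the entropy are compatible with it.

\subsection{A second copy forces unbounded entropy}
Exchanging initial segments of the two copies reveals $\tr\rho_n^2$ without any knowledge of the eigenvectors.

\begin{thm}
\label{lower}
Let $\rho$ be any state such that $\rho\otimes\rho$ is quantum Schnorr random. Then
\[\lim_N\frac1N\sum_{n\leq N}2^{-H(\rho_n)}=0.\]
Equivalently, $H(\rho_n)$ tends to infinity along a set of density one.
\end{thm}

\begin{proof}
Let $F_n$ exchange the first $n$ qubits of the two copies, and let $W_N=\frac1N\sum_{n\leq N}F_n$. Since $\tau(F_nF_{n'})=2^{-|n-n'|}$, we have $\tau(W_N^2)\leq3/N$. Jensen's inequality gives
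\[(\rho\otimes\rho)(F_n)=\tr\rho_n^2\geq2^{-H(\rho_n)}.\]
Suppose the averages in the theorem do not tend to zero. Their terms are nonnegative, so they do not tend to zero along the powers of two either. Hence there is a rational $\delta>0$ with $(\rho\otimes\rho)(W_{2^m})>2\delta$ for infinitely many $m$.

Put $G^m=[W_{2^m}>\delta]$. Then $\tau(G^m)\leq3\cdot2^{-m}/\delta^2$, so $(G^m)_m$ is a q-S test. As $W_{2^m}\leq\delta+G^m$, we have $(\rho\otimes\rho)(G^m)>\delta$ infinitely often.
\end{proof}

\subsection{Any unbounded allowance of entropy suffices}

\begin{thm}
\label{upper}
Let $g:\N\to[0,\infty)$ be nondecreasing and unbounded. There is a pure state $\rho$ such that $H(\rho_n)\leq g(n)$ for all $n$, $H(\rho_n)=0$ for infinitely many $n$, and $\rho^{\otimes k}$ is q-MLR for every $k\geq1$.
\end{thm}

\emph{Proof sketch:} The state of Theorem \ref{bar} is caught by a second copy because the test knows where its blocks end. We hide the ends by choosing each at random from a long list. A second moment estimate shows that they cannot be detected. Harris and Keane \cite{HK} use such an estimate for coin tosses with a hidden renewal process. To keep the entropy small, we replace uniformly random vectors by the subset phase states of \cite{ABF}. We include a proof of the property of these states that we need.

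\begin{lem}
\label{subset}
Let $1\leq D\leq2^\ell$. Choose a set of $D$ strings of length $\ell$ uniformly at random. Let $\psi$ be their equal superposition, with independent uniformly random phases. On every effect, $\E\,|\psi\rangle\langle\psi|^{\otimes k}$ differs by at most $k^2/D$ from the corresponding average for a uniformly random unit vector.
\end{lem}

\begin{proof}
We may assume $k^2<D$. Both averages are supported on the symmetric subspace, which has an orthonormal basis indexed by multisets of $k$ strings. Both are diagonal in this basis, by invariance under changes of phase. Both give equal weights to the multisets without repetition, by invariance under permutations of the strings.

Two copies measured in the standard basis give the same string with probability $1/D$ in the first case, and $2/(2^\ell+1)$ in the second. So in both cases the multisets with a repetition have total weight at most $k^2/D$. The total variation distance is therefore at most $k^2/D$.
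\end{proof}

\begin{proof}[Proof details for Theorem \ref{upper}]
\emph{Construction:} Choose finite sets $C_1,C_2,\dots$ of positive integers, each lying entirely above the previous one, such that:
\begin{enumerate}
\item $|C_j|=2^j$, and $g\geq j$ on $C_j$;
\item each element of $C_j$ exceeds every smaller element of $\{0\}\cup\bigcup_iC_i$ by at least $j$.
\end{enumerate}
Let $c_0=0$, and choose $c_j\in C_j$ uniformly and independently. On the block $(c_{j-1},c_j]$ put an independent vector $\psi_j$ as in Lemma \ref{subset}, with $D=2^{j-1}$. Let $\rho$ be the product of the $\psi_j$.

The state $\rho$ is pure, and $H(\rho_{c_j})=0$. If $n$ lies in block $j$, then $\rho_n$ has rank at most $2^{j-1}$. So $H(\rho_n)\leq j-1\leq g(n)$.

\emph{Verification:} Fix $k$. We show that $\rho^{\otimes k}$ is almost surely q-MLR. Let $\theta$ be the average which $\rho^{\otimes k}$ would have if all the $\psi_j$ were uniformly random unit vectors. We first bound $\theta$ in terms of $\tau$.

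For $a<b$, let $\Gamma_{a,b}$ be the average of the $k!$ unitaries which permute the $k$ copies of the interval $(a,b]$. It is the projection onto the symmetric subspace, so
\begin{equation}
\label{dim}
1\leq k!\,\tau(\Gamma_{a,b})=\prod_{i<k}\big(1+i2^{a-b}\big)\leq\exp\big(k^22^{a-b}\big).
\end{equation}
Since $\Gamma_{0,a}$ absorbs every permutation of the copies of $(0,a]$, we have $\Gamma_{0,a}\Gamma_{0,b}=\Gamma_{0,a}\Gamma_{a,b}$. The right side is Hermitian, so the projections $\Gamma_{0,n}$ commute. For a finite set $e=\{e_1<\dots<e_r\}$ of positive integers, with $e_0=0$, we may therefore write
\[\Gamma_e=\prod_{i}\Gamma_{0,e_i}=\prod_i\Gamma_{e_{i-1},e_i},\qquad\text{and then}\qquad\Gamma_e\Gamma_{e'}=\Gamma_{e\cup e'}.\]

Let $G$ be a local projection. Take $J$ so large that, in each copy, $G$ acts within the first $\min C_J$ qubits. Put $c=\{c_1,\dots,c_J\}$. Then $\theta(G)=\tau(hG)$, where $h=\E\,[\Gamma_c/\tau(\Gamma_c)]$.

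Let $c'$ be an independent copy of $c$. The set $c\cup c'$ has $2J-|c\cap c'|$ elements. At most two of them lie in $C_j$, and each of those is preceded by a gap of length at least $j$. So \eqref{dim} gives
\[\tau(h^2)=\E\,\frac{\tau(\Gamma_{c\cup c'})}{\tau(\Gamma_c)\tau(\Gamma_{c'})}\leq e^{2k^2}\,\E\,(k!)^{|c\cap c'|}\leq e^{2k^2}\prod_{j\geq1}\big(1+k!\,2^{-j}\big).\]
The last expression is finite and independent of $J$. Call it $M_k$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{second}
\theta(G)\leq\sqrt{M_k\,\tau(G)}.
\end{equation}

We return to the actual vectors $\psi_j$. Fix $L$, and condition on the cut points. The average of $\rho^{\otimes k}$ is then a product over the blocks. By Lemma \ref{subset}, replacing its factors with $j>L$ by the uniform averages changes the value on $G$ by at most $\sum_{j>L}k^22^{1-j}=k^22^{1-L}$.

Each factor with $j\leq L$ is at most the projection onto its symmetric subspace. So the product of these factors is at most $N_L=2^{k\max C_L}$ times the product of the uniform averages. Averaging over the cut points and using \eqref{second}, we get
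\[\E\,\rho^{\otimes k}(G)\leq N_L\sqrt{M_k\,\tau(G)}+k^22^{1-L}.\]
By monotone convergence this bound holds for the members $U^m$ of the universal test. Let $m\to\infty$ and then $L\to\infty$. Remark \ref{average} shows that $\rho^{\otimes k}$ is almost surely q-MLR. So almost surely this holds for all $k$ at once.
\end{proof}

Computable rearrangements of the qubits preserve q-MLR. So by Theorem \ref{vl}, this state is random relative to any finite number of its own copies. It is not random relative to any of its descriptions. Indeed $\rho_{c_j}$ has rank one, so with a description one can search successfully for special projections with $\tau(G^m)\leq2^{-m}$ and $\rho(G^m)>1/2$.

\section{The entropy sequence does not determine randomness}
\label{seq}

The first open question of \cite{Bh2} asks whether initial segment entropy characterizes quantum Schnorr randomness among computable states. No condition on the sequence $(H(\rho_n))_n$ can do so. Entropy does not distinguish a large deviation which happens rarely from a small one which happens always.

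\begin{lem}
There are computable diagonal states $\mu$ and $\nu$ with $H(\mu_n)=H(\nu_n)$ for all $n$, such that $\mu$ is strong quantum random and $\nu$ is not quantum Schnorr random.
\end{lem}

\begin{proof}
Both measures generate bits in independent phases $j=1,2,\dots$. Phase $j$ starts with $j$ fair bits, read as a number $v<2^j$. It continues with bits $b_0,\dots,b_{2^j-1}$. Under $\mu$, all the $b_i$ are set to $0$ if $v=0$. Under $\nu$, the single bit $b_v$ is set to $0$. All bits which have not been set are fair and independent.

Under either measure, each $b_i$ has conditional entropy $1-2^{-j}$ given the earlier bits. By the chain rule, the two entropy sequences agree.

Under $\mu$, almost surely only finitely many phases have $v=0$. Conditioned on the set of these phases, $\mu$ has a bounded density, because $\prod_j(1-2^{-j})>0$. So $\mu$ is strong quantum random by Remark \ref{average}.

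Let $G^m$ be the event that $b_v=0$ in each of the first $m$ phases. Then $\tau(G^m)=2^{-m}$ and $\nu(G^m)=1$.
\end{proof}

\begin{remark}
The second question of \cite{Bh2} concerns quantum $s$-tests. Such a test is a computable sequence of special projections $G^m$, on $n_m$ qubits, with $\sum_m2^{-sn_m}\tr G^m<\infty$. It covers $\rho$ if $\limsup_m\rho(G^m)>0$. The question is whether, for computable $\rho$, the infimum of the $s$ for which $\rho$ is covered equals $\liminf_nH(\rho_n)/n$.

It need not. The state $\rho=\frac12\tau+\frac12|000\cdots\rangle$ has $n/2\leq H(\rho_n)\leq n/2+1$. The projections $|0^n\rangle\langle0^n|$ cover it, and they form an $s$-test for every $s>0$.
\end{remark}

\section{Discussion and open questions}

In \cite{Bh2} the randomness of a state is attributed to two sources: the entropy of its initial segments, and the complexity of their eigenvectors. Relative randomness helps to separate them. A description of the state removes the second source. Finitely many copies need not remove it, by Theorem \ref{upper}. But by Theorem \ref{lower}, a single copy defeats any state of bounded entropy, however complex its eigenvectors are.

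The proof of Theorem \ref{vl} relativizes to any bit sequence. The theorem also relativizes to a third sequence of qubits $C$ when $\gamma^C$ is q-MLR, as one sees by applying it three times. We have not settled the case of an arbitrary $C$. The potentials of Section \ref{lemmas} bound traces, and this case would call for operator inequalities on $C$.

\begin{oq}
Let $\gamma$ be any state with three parts. Is $AB$ random relative to $C$ iff $B$ is random relative to $C$ and $A$ is random relative to $BC$?
\end{oq}

The two kinds of test in Definition \ref{rel} give the same notion when $\gamma^B$ is q-MLR, by Theorem \ref{vl}. They also agree when $\gamma^B$ is a bit sequence, by the proof of Lemma \ref{bits}.

\begin{oq}
If $\gamma$ passes every uniform test, must it pass every test relative to $\gamma^B$?
\end{oq}

Finally, the classical theorem holds for any product of two computable measures. Our constructions use the cyclicity of the trace.

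\begin{oq}
Does Theorem \ref{vl} hold when $\tau$ is replaced by a product of two arbitrary computable states?
\end{oq}

\end{document}
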